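\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathcal N}
\newcommand{\C}{\mathcal C}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\run}{\mathsf R}
\newcommand{\osc}{\operatorname{osc}}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}\smallskip}

\begin{document}

\title{Drift-Free Averaging and Function Computation in Synchronous
Anonymous Networks with Unknown Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study identical single-integrator nodes that share a clock, are linked by a
fixed strongly connected graph, and observe each other only through state
samples corrupted by bounded noise. Neither the graph nor the noise level
$\delta$ is known. We prove that every nonexpansive consensus function that can
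be computed over ideal links, such as the average or the median on undirected
graphs, can also be computed in this setting, with ternary inputs and bounded
trajectories. Convergence is exact without noise. If each node knows its own
state, the asymptotic error is at most $80\delta$, whatever the size and the
topology of the network. If only relative states are measured and the function
commutes with translations, the error is at most $80D\delta$, where $D$ is the
diameter. The latter bound is optimal up to a constant factor on every
undirected graph. The scheme uses the states as signals and therefore
overshoots. We show that averaging with a finite noise gain must amplify local
disagreement during the transient.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{veraging} the initial states of a network through local
interactions is a basic step in estimation, formation control and distributed
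optimization. The usual algorithms do not store the average anywhere. They rely
on its being conserved. Communication noise breaks this conservation law, and an
arbitrarily small bias can then carry the whole network arbitrarily far from the
value it was meant to compute. This effect is called \emph{drift}.

We ask how much a network must lose when the noise is bounded but otherwise
arbitrary, the nodes know neither the bound nor the graph, and their states are
the only signals they can exchange. \smallskip

\emph{Literature review}

Under zero-mean noise, the average of the standard linear iteration performs a
random walk \cite{XBK}. Vanishing gains can arrest this walk \cite{LZ,GKSS}, but
they depend on the statistics of the noise. For noise that is merely bounded,
\cite{GG,SJ} bound the disagreement and leave the common value free. The dead
zones of \cite{BGP} keep the states bounded and are tuned on a known noise bound.

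Our starting point is the work of Shi, Tesi and De Persis \cite{STD}, who remove
the need for that bound. They equip the ternary controllers of \cite{DF} with a
threshold $\varepsilon\max\{1,|x_i|\}$ and obtain bounded trajectories and
practical consensus. Their result leaves four things open. An error proportional
to $\varepsilon$ may remain without noise, while the bound on the states grows
like $1/\varepsilon$. The value on which the nodes settle is not prescribed. Each
node needs its absolute state. Finally, the guarantee concerns the sums
$\sum_{j}(x_j-x_i)$ over neighborhoods. It is converted into a small node-to-node
error for well connected graphs, and this error is singled out in \cite{STD} for
further study. The sequel \cite{SDT} confines the states near preassigned
intervals, and attains asymptotic consensus without noise when the nodes share
some global information. Estimators that keep re-injecting the local data
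\cite{FYL} need absolute data and transmit auxiliary variables.

With relative measurements the known results are largely negative. Linear
time-invariant diffusive controllers cannot internally stabilize a network of
integrators \cite{BMZ}, and biased monotone nonlinear couplings typically produce
a collective drift \cite{XMG}.

Over ideal links, on the other hand, it is well understood which functions an
anonymous network can compute \cite{YK,BV,HOT}. Interactive coding protects
distributed computations when a limited fraction of the symbols is corrupted
\cite{Sch,CGH}. In our setting that fraction is not limited. Converging states
are signals of vanishing amplitude, and every signal below the noise level can
be forged. \smallskip

\emph{Summary of contributions}

We consider nodes with a common clock on a fixed strongly connected graph, and
target values that are nonexpansive functions of the initial states. In this
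setting we show that unknown bounded noise does not reduce the class of
computable functions. Whatever can be computed over ideal links can be computed
with an asymptotic error proportional to the noise level, hence exactly when
there is no noise. In the measurement model of \cite{STD}, the factor of
proportionality is an absolute constant. In particular, the node-to-node error is
independent of the network. With relative measurements the same holds for the
functions that commute with translations, with a factor proportional to the
diameter. On undirected graphs this order cannot be improved even by nodes that
know the graph and the noise level. We are not aware of an earlier protocol with
either guarantee, even for the average.

The nodes exchange bits by moving back and forth. Large pulses are read correctly
but prevent convergence, small pulses can be forged, and no node knows where the
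boundary lies. Two rules resolve this conflict. First, a result obtained with
pulses of height $s$ is accepted only if it lies within $s$ of the last result
accepted with larger pulses. This limits the total effect of forged messages.
Second, above the noise level the largest pulse height in the network can
decrease only when all nodes have verified a certificate of correctness.

The ingredients have a history. Signalling by motion appears in \cite{DDPS}, and
zooming under unknown disturbances in \cite{LN}. The first rule is related to
backtracking in noisy search \cite{FRPU} and to Lepski's comparison of estimates
across scales \cite{Lep}. The second uses views \cite{YK,BV,Nor} and locally
checkable certificates \cite{KKP}. Our contribution is to combine them so that
the network size and the noise level can both be unknown.

The result is about what is possible, and the scheme is not economical. Unlike
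that of \cite{STD}, it follows a common schedule, uses growing memory and
exhaustive local search, and may leave the range of the initial states even
without noise.

Section~\ref{sec:frame} sets up the problem and Section~\ref{sec:scheme}
describes the scheme. Sections~\ref{sec:exact} and~\ref{sec:noisy} analyze it,
Section~\ref{sec:lower} gives lower bounds, and Section~\ref{sec:concl}
concludes. Delays and clock offsets are treated in the Appendix.

\subsection{Notation}

A \emph{network} $G$ consists of nodes $I=\{1,\dots,n\}$ with $n\ge2$, neighbor
sets $\N_i\subseteq I\setminus\{i\}$, and \emph{tags} $\ell_i\in\mathbb N_0$.
Tags carry optional local information and may all be zero. Their maximum is
$\ell_{\max}$. A walk steps from a node to one of its neighbors, and $d(i,j)$ is
the length of a shortest walk from $i$ to $j$. All networks are strongly
connected, so $D:=\max_{i,j}d(i,j)<n$. A network is undirected if $j\in\N_i$
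implies $i\in\N_j$. We put $\rho_i:=\frac1n\sum_jd(i,j)\ge\frac12$.

For a vector $v$, $|v|_\infty$ is the maximum norm and
$\osc(v):=\max_iv_i-\min_iv_i$. The vector of ones is $\one$, and
$\PP:=\{2^k:k\in\mathbb Z\}$.

\section{Framework and Overview of the Results}\label{sec:frame}

\subsection{Network dynamics}

The state $x_i\in\mathbb R$ and the measurements of node $i$ obey
\begin{equation}\label{eq:plant}
\dot x_i=u_i,\qquad y_{ij}=x_j-x_i+w_{ij},\quad j\in\N_i .
\end{equation}
The only assumption on the noise is that its \emph{level}
$\delta:=\sup_{i,j,t}|w_{ij}(t)|$ is finite.

A \emph{protocol} is a deterministic rule, the same for all nodes. Node $i$ polls
its neighbors at instants $0=t^i_0<t^i_1<\cdots$ that do not accumulate. At
$t^i_k$ the rule selects $t^i_{k+1}$ and a piecewise constant input on
$[t^i_k,t^i_{k+1})$. In the \emph{relative model}, it may use the tag $\ell_i$
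and the samples of $y_{ij}$ collected so far, listed in an arbitrary but fixed
order of the neighbors. In the \emph{absolute model}, it may also use $x_i(0)$.

In both models a node knows its displacement $x_i(t)-x_i(0)$, because it knows its
input. The absolute model thus amounts to knowing $x_i$ and receiving
$x_j+w_{ij}$, which is the model of \cite{STD} with link-dependent noise.

\subsection{Consensus functions}

Let $\C$ be a class of networks, for example all undirected networks with zero
tags. A \emph{(nonexpansive) consensus function} on $\C$ assigns a real number
$F(G,v)$ to each $G\in\C$ and $v\in\mathbb R^n$, in such a way that
\begin{equation}\label{eq:F}
F(G,c\one)=c,\quad |F(G,v)-F(G,v')|\le|v-v'|_\infty
\end{equation}
for all $c$, $v$, $v'$. Comparing $v$ with the constant vector at the midpoint of
its range gives
\begin{equation}\label{eq:range}
\min_iv_i\le F(G,v)\le\max_iv_i .
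\end{equation}
We call $F$ \emph{equivariant} if $F(G,v+c\one)=F(G,v)+c$ always holds.

An \emph{ideal algorithm} works in synchronous rounds with a rule common to all
nodes. The memory of node $i$ initially holds $(\ell_i,v_i)$. In each round the
node receives, without error or size limit, the multiset of the memories of its
neighbors. It then updates its own memory and outputs a number. We call $F$
\emph{computable} if some ideal algorithm makes all outputs converge to $F(G,v)$
for all $G\in\C$ and all $v$.

The maximum, the minimum and their midpoint are computable on all networks, by
flooding. The average is computable on undirected networks by the linear
iteration with Metropolis weights. It is computable on directed networks by
push-sum \cite{KDG} if $\ell_i$ is the number of nodes that poll $i$. On the last
two classes the median is computable as well (Remark~\ref{rem:median}). All these
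examples are equivariant.

\subsection{Overview of the results}

Write $x_*:=F(G,x(0))$, $\chi_0:=|x(0)|_\infty$ and $\Delta:=\osc(x(0))$. For
every computable consensus function we construct a protocol in the absolute model
such that
\begin{align}
\sup_{t\ge0}|x_i(t)-x_i(0)|&\le18\chi_0+48\delta,\label{eq:absB}\\
\limsup_{t\to\infty}|x_i(t)-x_*|&\le80\delta\label{eq:absA}
\end{align}
for all $G\in\C$, all nodes, all initial states and all bounded noise signals. If
$F$ is also equivariant, we construct a protocol in the relative model such that
\begin{align}
\sup_{t\ge0}|x_i(t)-x_i(0)|&\le12\Delta+48D\delta,\label{eq:relB}\\
\limsup_{t\to\infty}|x_i(t)-x_*|&\le80D\delta.\label{eq:relA}
\end{align}
On undirected networks the second protocol also satisfies
\begin{equation}\label{eq:pair}
\limsup_{t\to\infty}|x_i(t)-x_j(t)|\le128\,d(i,j)\,\delta
\end{equation}
and, when $F$ is the average,
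\begin{equation}\label{eq:avg}
\limsup_{t\to\infty}|x_i(t)-x_*|\le128\,\rho_i\,\delta .
\end{equation}
Computability and, in the relative model, equivariance are necessary
(Theorem~\ref{thm:char}). In the relative model, no protocol can replace $128$ by
a number below $1$ in (\ref{eq:pair}) or (\ref{eq:avg}), for any choice of
distinct nodes in any undirected network (Theorem~\ref{thm:lower}).

Both protocols have the following properties:
\begin{enumerate}
\item[(i)] They depend only on $F$ and $\C$, and use no bound on $n$, $D$,
$\delta$ or the initial states.
\item[(ii)] The inputs take values in $\{-1,0,1\}$.
\item[(iii)] Polls are at least one time unit apart, and their rate tends to
zero.
\end{enumerate}

From here to the end of Section~\ref{sec:acc}, $F$ is a computable consensus
function on $\C$, equivariant if the model is relative, and $G\in\C$.

\section{Coordination with Adaptive Pulse Amplitudes}\label{sec:scheme}

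\subsection{Pulses and polling times}

Time is divided into \emph{epochs} $r=1,2,\dots$. Epoch $r$ consists of
\emph{slots} of length $2r$, followed by an interval of length $3r$. The number
of slots depends only on $r$.

To send a \emph{pulse} $g_i\in[-r,r]$ in a slot, node $i$ moves by $g_i$ at unit
speed, waits for the middle of the slot, and moves back. It polls at the start $t$
and at the middle $t+r$ of the slot, and forms the \emph{readings}
$\hat g_{ij}:=y_{ij}(t+r)-y_{ij}(t)+g_i$. By (\ref{eq:plant}),
\begin{equation}\label{eq:read}
|\hat g_{ij}-g_j|\le2\delta .
\end{equation}

\subsection{Adaptive amplitudes and control action}

Node $i$ stores its first samples $a_{ij}:=y_{ij}(0)$ and maintains an
\emph{amplitude} $s_i\in\PP\cup\{0\}$. Initially, $s_i$ is the least element of
this set that is at least $|x_i(0)|$ in the absolute model, and at least
$\max_j|a_{ij}|$ in the relative model. The node also keeps a \emph{record}
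$c_i(b)$ for each $b\in\PP$, initially zero. This is the last displacement that it
accepted with an amplitude of at least $b$. The records form a step function with
finitely many steps.

Epoch $r$ has three stages. \smallskip

\emph{Stage 1 (spreading the amplitude).} In each of $r$ slots, node $i$ sends the
pulse $\min\{s_i,r\}$ and then replaces $s_i$ by
\[
\max\Big\{s_i,\ \max_{j\in\N_i}Q(\hat g_{ij})\Big\}.
\]
Here $Q(z)$ is the largest element of $\PP$ not exceeding $4z/3$ if $z>0$, and
$Q(z)=0$ otherwise. \smallskip

\emph{Stage 2 (computing).} The node is \emph{active} if $0<s_i\le r$. An active
node executes the routine of Section~\ref{sec:routine}, sending one bit per slot
as a pulse $\pm s_i$. A reading at distance less than $s_i/4$ from $s_i$ or from
$-s_i$ is decoded as the corresponding bit. Any other reading makes the node
\emph{abort}, that is, become inactive. The routine may also order an abort.
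Inactive nodes send the pulse $0$. A node that is still active at the end of the
routine \emph{finishes} with an output $q_i\in\mathbb R$. \smallskip

\emph{Stage 3 (moving).} A node that has not finished does nothing. A node that
has finished tests whether
\begin{equation}\label{eq:accept}
|q_i-c_i(2s_i)|\le s_i .
\end{equation}
If so, it \emph{accepts}: it sets $c_i(b):=q_i$ for all $b\le s_i$, moves at unit
speed until its displacement is $q_i$, and halves $s_i$. Otherwise it
\emph{rejects}: it stays where it is and doubles $s_i$. \smallskip

Lemma~\ref{lem:records} shows that the move fits in the time allowed. We write
$M_r$ for the largest amplitude in the network at the start of epoch $r$.

\subsection{The routine}\label{sec:routine}

Every epoch computes afresh from the data of time $0$. Let $s=s_i$ and
\[
\eta:=\frac{s}{24r},\qquad
\Gamma:=\Big\{z\in\frac{\eta}{r}\mathbb Z:\ |z|\le4^rs\Big\}.
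\]
An element $z\in\Gamma$ is encoded by the integer $zr/\eta$, whose range depends
only on $r$. \smallskip

\emph{Step 1 (labels).} In the absolute model, the \emph{label} of node $i$ is
$v_i:=\eta\lfloor x_i(0)/\eta\rfloor$.

In the relative model, the node puts $A_{ij}:=\eta\lfloor a_{ij}/\eta\rfloor$ and
$H_i(0):=0$. For $m=0,\dots,2r-1$ it sends $H_i(m)$, aborting if this number is
not in $\Gamma$, and computes
\begin{equation}\label{eq:H}
H_i(m+1):=\max\Big\{H_i(m),\max_{j\in\N_i}\big(A_{ij}+H_j(m)\big)\Big\}.
\end{equation}
It aborts unless
\begin{equation}\label{eq:test}
H_i(2r)-H_i(r)\le rs/2 ,
\end{equation}
and its label is
\begin{equation}\label{eq:label}
v_i:=-\frac1r\sum_{m=r}^{2r-1}H_i(m).
\end{equation}
These labels estimate $x(0)$ up to a common constant. \smallskip

\emph{Step 2 (certificates).} In a directed graph with tags and labels, the
\emph{view} of depth $0$ of node $i$ is $(\ell_i,v_i)$. Its view of depth $m+1$
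consists of $(\ell_i,v_i)$ and the multiset of the views of depth $m$ of its
neighbors. Two nodes, possibly of different graphs, are \emph{alike} if their
views agree at every depth.

A \emph{candidate} is a triple $(G',v',i')$, where $G'\in\C$ has at most $r$ nodes
and tags at most $r$, the labels $v'$ lie in $\Gamma$, and the \emph{root} $i'$ is
a node of $G'$. Candidates are encoded by $O(r^2)$ bits and ordered by their
codes. Whenever node $i$ receives a candidate from each neighbor, it forms an
auxiliary node $i^+$ with tag $\ell_i$ and label $v_i$, whose neighbors are the
roots of disjoint copies of these candidates.

In round $0$, node $i$ selects the first candidate whose root has tag $\ell_i$ and
label $v_i$. In round $m=1,\dots,2r$, it sends its candidate and then selects the
first candidate whose root has the same view of depth $m$ as $i^+$. It aborts if a
selection is impossible. Finally, it sends its candidate $(G',v',i')$ once more,
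and aborts unless $i'$ and the new $i^+$ are alike. This is a finite test by
Lemma~\ref{lem:views}(a). The output is
\begin{equation}\label{eq:out}
q_i:=F(G',v')-v_i .
\end{equation}

Messages are padded to lengths that depend only on $r$ and on the step, and a node
that receives an invalid code aborts. The routine takes $O(r^3)$ slots.

\section{Case of Noiseless Pulses}\label{sec:exact}

Fix $G$, $x(0)$ and the noise. For $r\ge1$ and $s\in\PP$, the \emph{exact run}
$\run(r,s)$ is the execution of the routine in which all nodes start active with
amplitude $s$ and every reading equals the pulse sent. It still uses the noisy
samples $a_{ij}$.

A vector $\xi$ is \emph{$s$-accurate} in the absolute model if $|\xi_i-x_*|\le s$
for all $i$. It is $s$-accurate in the relative model if
\begin{equation}\label{eq:accurate}
\xi_j-\xi_i\le s,\qquad|\xi_i-x_*|\le\osc(\xi)
\end{equation}
for all $i\in I$ and $j\in\N_i$ and if, when $F$ is the average, the average of
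$\xi$ is $x_*$.

\begin{theorem}\label{thm:exact}
There are a vector $q^*$ and numbers $\epsilon_r\to0$ such that, for all $r$ and
all $s\in\PP$ with $s>8\delta$, the run $\run(r,s)$ has the following properties.
\begin{enumerate}
\item[(a)] Every output satisfies $|q_i|\le\Delta+s/12$ in the absolute model, and
$|q_i|\le\Delta+2D\delta+s/12$ in the relative model.
\item[(b)] If all nodes finish, then $x(0)+q$ is $s$-accurate and
$|q-q^*|_\infty\le s/6+2\epsilon_r$.
\item[(c)] If $r\ge\max\{n,\ell_{\max}\}$ and $2^{r-1}s\ge M_1$, then all nodes
finish.
\end{enumerate}
\end{theorem}

It matters that (a) and (b) hold in every epoch, including those in which $r$ is
still much smaller than $n$. The proof uses two lemmas. The first is standard
\cite{YK,BV,Nor}.

\begin{lemma}\label{lem:views}
(a) In a directed graph with $N$ nodes, not necessarily connected, two nodes with
the same view of some depth $m\ge N-1$ are alike.

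(b) A function $F$ on $\C$ is computable if and only if $F(G,v)=F(G',v')$ whenever
a node of $(G,v)$ and a node of $(G',v')$ are alike.
\end{lemma}

\emph{Proof.} (a) Partition the nodes by their views of depth $m$. Each partition
refines the previous one. The next partition is determined by the current one, so
once two consecutive partitions agree, all later ones do. At most $N-1$ proper
refinements are possible.

(b) By induction, the memory of a node after $m$ rounds of an ideal algorithm is a
function of its view of depth $m$. This gives necessity. Conversely, let the nodes
exchange their views. In round $m$, let each node output the value of $F$ on a
smallest labelled network of $\C$ in which its view of depth $m$ occurs. By (a),
applied to the disjoint union of that network and the true one, the output is
correct for $m\ge2n$. \qedp

\begin{remark}\label{rem:median}
Alike nodes remain alike when all labels are replaced by the indicator of a given
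value. Hence, if the average is computable on $\C$, so is every function of the
empirical distribution of the labels. This covers quantiles and trimmed means.
\end{remark}

The second lemma describes the labels. We define $H$ and $v$ at all nodes by the
formulas of Step~1, disregarding aborts. In an exact run, active nodes compute
precisely these values. Put $e:=x(0)-v$.

\begin{lemma}\label{lem:labels}
In the relative model, let $s>8\delta$ and $\delta':=\delta+\eta$.
\begin{enumerate}
\item[(a)] If $r\ge D$, then (\ref{eq:test}) holds at all nodes and
$\osc(e)\le2D\delta'$.
\item[(b)] For every $r$, $\osc(v)\le\Delta+2D\delta+s/12$.
\item[(c)] If (\ref{eq:test}) holds at $i$, then $e_j-e_i\le s$ for $j\in\N_i$.
\item[(d)] There are a vector $v^*$ and numbers $\lambda_r$ and $\epsilon_r\to0$,
all independent of $s$, such that
$|v-v^*-\lambda_r\one|_\infty\le s/12+\epsilon_r$.
\end{enumerate}
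\end{lemma}

\emph{Proof.} Note that $\delta'\le s/8+s/24=s/6$. Give the step from $i$ to
$j\in\N_i$ the weight $A_{ij}$. Then $H_i(m)$ is the largest weight of a walk from
$i$ with at most $m$ steps. Since $A_{ij}$ is within $\delta'$ of $x_j(0)-x_i(0)$,
the weight $W$ of a walk of $l$ steps from $i$ to $k$ satisfies
\begin{equation}\label{eq:walk}
|x_i(0)+W-x_k(0)|\le l\delta' .
\end{equation}
Let $Y_i(m):=x_i(0)+H_i(m)$ and $\bar x:=\max_kx_k(0)$. The vector $e$ is the mean
of $Y(r),\dots,Y(2r-1)$. By (\ref{eq:walk}),
\begin{equation}\label{eq:Y}
\begin{aligned}
Y_i(m)&\le\bar x+m\delta'&&\text{for all }m,\\
Y_i(m)&\ge\bar x-D\delta'&&\text{for }m\ge D .
\end{aligned}
\end{equation}

(a) By (\ref{eq:Y}), $H_i(2r)-H_i(r)\le3r\delta'\le rs/2$. Next, let $m\ge D$ and
$i,k\in I$. Take a walk of $l\le m$ steps that attains $H_k(m)$, and let $k'$ be
the node reached after $\min\{l,D\}$ steps. Replace this initial part by a
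shortest walk from $i$ to $k'$. The new walk has at most $\max\{l,D\}\le m$ steps.
Applying (\ref{eq:walk}) to the old and to the new initial part gives
$Y_i(m)\ge Y_k(m)-2D\delta'$. Averaging over $m$ yields the bound on $\osc(e)$.

(b) If $r\ge D$, then $\osc(v)\le\Delta+2D\delta'$ by (a). If $r<D$, then
$0\le H_i(m)\le\Delta+2r\delta'$ for $m\le2r$ by (\ref{eq:Y}), so
$\osc(v)\le\Delta+2r\delta'$. In each case the bound is at most
$\Delta+2D\delta+2r\eta$, and $2r\eta=s/12$.

(c) By (\ref{eq:H}), $A_{ij}+H_j(m)\le H_i(m+1)$. Averaging over
$m=r,\dots,2r-1$ gives
\[
A_{ij}-v_j\le-v_i+\frac{H_i(2r)-H_i(r)}{r}\le-v_i+\frac s2 .
\]
Hence $e_j-e_i\le s/2+\delta'\le s$.

(d) Let $H^\circ$ solve (\ref{eq:H}) with $a_{ij}$ in place of $A_{ij}$ and
$H^\circ(0)=0$. It does not depend on $r$ or $s$, and
$|H(m)-H^\circ(m)|_\infty\le m\eta\le s/12$ for $m\le2r$.

We use the cyclicity theorem of max-plus algebra \cite[Ch.~3]{HOW}. Let $P$ be a
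square matrix over $\mathbb R\cup\{-\infty\}$ whose finite entries form a strongly
connected graph. Then there are $\lambda\in\mathbb R$ and an integer $p\ge1$ such
that the max-plus powers of $P$ satisfy
$(P^{\otimes(m+p)})_{ij}=(P^{\otimes m})_{ij}+p\lambda$ for all $i,j$ and all
large $m$.

Take $P_{ii}=0$, $P_{ij}=a_{ij}$ for $j\in\N_i$, and $-\infty$ elsewhere. Then
$H_i^\circ(m)=\max_j(P^{\otimes m})_{ij}$, so $H^\circ(m)-m\lambda\one$ is
eventually periodic. Its mean over $m=r,\dots,2r-1$ therefore converges as
$r\to\infty$. Call the limit $-v^*$, and put $\lambda_r:=-\lambda(3r-1)/2$. \qedp

\emph{Proof of Theorem~\ref{thm:exact}.} By induction on $m$, the root of the
candidate that an active node $i$ selects in round $m$ has the same view of depth
$m$ as $i$ has in $(G,v)$.

(a) Every node of the final candidate can be reached from its root in fewer than
$r$ steps. Thus every entry of $v'$ occurs in the view of depth $2r$ of $i$, and
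so is an entry of $v$. By (\ref{eq:range}) and (\ref{eq:out}),
$|q_i|\le\osc(v)$. In the absolute model $\osc(v)\le\Delta+\eta$. In the relative
model we apply Lemma~\ref{lem:labels}(b).

(b) All nodes pass the final test. We claim that each node and the root of its
final candidate have the same view at every depth. This is true at depth $0$. If it
is true at depth $m$ for all nodes, then $i^+$ and $i$ agree at depth $m+1$, and by
the test so do $i'$ and $i$. Lemma~\ref{lem:views}(b) now gives
\[
q=F(G,v)\one-v,\qquad\xi:=x(0)+q=e+F(G,v)\one .
\]
In the absolute model $|e|_\infty\le\eta$, so $|\xi_i-x_*|\le2\eta\le s/12$ by
(\ref{eq:F}). Both assertions follow, with $q^*:=x_*\one-x(0)$ and $\epsilon_r=0$.

In the relative model $\xi_j-\xi_i=e_j-e_i\le s$ for $j\in\N_i$, by
Lemma~\ref{lem:labels}(c). Equivariance and (\ref{eq:F}) give
\[
|\xi_i-x_*|=|F(G,v+e_i\one)-F(G,v+e)|\le\osc(\xi).
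\]
If $F$ is the average, then $q$ has average zero. So $\xi$ is $s$-accurate. The
map $v\mapsto F(G,v)\one-v$ is $2$-Lipschitz and is unchanged when a constant is
added to $v$. The bound on $q-q^*$ thus follows from Lemma~\ref{lem:labels}(d),
with $q^*:=F(G,v^*)\one-v^*$.

(c) In the absolute model $|v_i|\le M_1+\eta\le4^rs$. In the relative model
$0\le H_i(m)\le2rM_1\le4^rs$ for $m\le2r$, and (\ref{eq:test}) holds by
Lemma~\ref{lem:labels}(a). So no node aborts in Step~1, and all labels lie in
$\Gamma$. In every round of Step~2, the triple $(G,v,i)$ is a possible selection
for node $i$. Since $G$ and the final candidate have at most $2r$ nodes in total,
$i$ and $i'$ are alike by Lemma~\ref{lem:views}(a). This holds for every node, so
$i$ and $i^+$ are alike as well, and the final test is passed. \qedp

\section{Noisy Case}\label{sec:noisy}

We now return to the actual execution, where the nodes may have different
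amplitudes and small pulses may be forged.

\subsection{Boundedness of the trajectories}

\begin{theorem}\label{thm:bounded}
Let $F$ be a computable consensus function on $\C$, equivariant if the model is
relative. For every $G\in\C$, every initial state and every bounded noise, the
scheme of Section~\ref{sec:scheme} satisfies (\ref{eq:absB}) in the absolute
model and (\ref{eq:relB}) in the relative model. The amplitudes are bounded.
\end{theorem}

The first of the two lemmas below limits the harm done by small pulses, whatever
they carry.

\begin{lemma}\label{lem:records}
The move in Stage~3 takes at most $3r$ time units. Suppose that, in a sequence of
consecutive epochs, node $i$ enters Stage~2 with amplitude at most $b\in\PP$. Then
throughout these epochs $c_i(2b)$ is constant and
\[
|x_i(t)-x_i(0)-c_i(2b)|\le3b .
\]
\end{lemma}

\emph{Proof.} The inequalities $|c_i(b')-c_i(2b')|\le b'$, for $b'\in\PP$, hold
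initially and are preserved because of (\ref{eq:accept}). Let $p_i$ be the last
displacement accepted by the node, or zero if there is none. It equals $c_i(b')$
for all small $b'$. Summing a geometric series gives
\begin{equation}\label{eq:geom}
|p_i-c_i(b')|\le b'\qquad\text{for all }b'\in\PP .
\end{equation}
With $b'=2s_i$, this and (\ref{eq:accept}) show that a move has length at most
$3s_i\le3r$.

In the epochs considered, $c_i(2b)$ is never overwritten. By (\ref{eq:geom}), the
displacements at rest, and the segments joining them, are within $2b$ of
$c_i(2b)$. Pulses add at most $b$, since amplitudes do not decrease in Stage~1.
\qedp

The second lemma says that large pulses can be trusted.

\begin{lemma}\label{lem:decode}
Let $\sigma\in\PP$ with $\sigma>8\delta$, and consider epoch $r$.
\begin{enumerate}
\item[(a)] No node enters Stage~2 with an amplitude above $\max\{M_r,\sigma\}$.
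\item[(b)] If a node finishes with amplitude $s\ge\sigma$, then its neighbors also
have amplitude $s$ in Stage~2, and the node finishes with the same output in
$\run(r,s)$.
\item[(c)] If $r\ge D$ and $\sigma\le M_r\le r$, then all nodes enter Stage~2 with
amplitude $M_r$ and behave as in $\run(r,M_r)$.
\end{enumerate}
\end{lemma}

\emph{Proof.} By (\ref{eq:read}), reading errors are smaller than $\sigma/4$.

(a) Let $b:=\max\{M_r,\sigma\}\in\PP$. While all amplitudes are at most $b$, every
reading $z$ satisfies $4z/3<5b/3$, so $Q(z)\le b$.

(b) A pulse in Stage~2 either equals $\pm s$ or is at distance at least $s/2$ from
both $s$ and $-s$. A node with amplitude $s\ge\sigma$ therefore decodes the pulses
$\pm s$ correctly and aborts on all others. We show by induction on $m$ that, if
such a node is active after slot $m$, it has sent and received the same bits as in
$\run(r,s)$. Each of its neighbors sent $\pm s$ in slot $m$, and so has amplitude
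$s$ and was active after slot $m-1$. By the induction hypothesis, the node and its
neighbors sent in slot $m$ the same bits as in the exact run. This proves the
claim, and (b) follows.

(c) A pulse $M_r$ gives a reading $z>3M_r/4$, so $Q(z)\ge M_r$. By (a), the
amplitude $M_r$ thus advances one link per slot of Stage~1 and reaches every node.
All nodes start Stage~2 active, and by the proof of (b) they treat each pulse as
they would without noise. \qedp

\emph{Proof of Theorem~\ref{thm:bounded}.} Let $B:=3\chi_0+8\delta$ in the absolute
model and $B:=2\Delta+8D\delta$ in the relative model. Take any $S\in\PP$ with
$S>B$. Then $S>8\delta$ and $M_1\le S$. By Theorem~\ref{thm:exact}(a), and since
$\Delta\le2\chi_0$, every output of every run $\run(r,S)$ has modulus at most
$2S/3+S/12<S$.

Suppose that $M_1,\dots,M_r\le S$, and apply Lemma~\ref{lem:decode} with
$\sigma=S$. By part (a), no node enters Stage~2 with an amplitude above $S$ in
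the first $r$ epochs, so $c_i(2S)=0$ for all $i$. By part (b), a node that
finishes epoch $r$ with amplitude $S$ has $|q_i|<S$ and accepts. Smaller
amplitudes are at most doubled. Hence $M_{r+1}\le S$.

Lemma~\ref{lem:records} now gives $|x_i(t)-x_i(0)|\le3S$ for all $t$. We can take
$S\le2B$ if $B>0$, and $S$ arbitrarily small if $B=0$. The displacement is thus at
most $6B$, as claimed. \qedp

\subsection{Accuracy under general noise}\label{sec:acc}

\begin{theorem}\label{thm:acc}
Under the assumptions of Theorem~\ref{thm:bounded}, the scheme satisfies
(\ref{eq:absA}) in the absolute model and (\ref{eq:relA}) in the relative model.
In the relative model with $G$ undirected, it satisfies (\ref{eq:pair}) and, if
$F$ is the average, (\ref{eq:avg}). If $\delta>0$, these bounds hold at all times
after a finite time. If $\delta=0$, all states converge to $x_*$.
\end{theorem}

We first show that the noise cannot sustain large pulses forever.

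\begin{lemma}\label{lem:descent}
If $\sigma\in\PP$ and $\sigma>8\delta$, then $M_r\le\sigma$ for all large $r$.
\end{lemma}

\emph{Proof.} Let $S$ bound the amplitudes. Choose
$r_1\ge\max\{n,\ell_{\max},S\}$ so that $2^{r-1}\sigma\ge M_1$ and
$2\epsilon_r\le\sigma/6$ for $r\ge r_1$, and consider only such epochs. By
Theorem~\ref{thm:exact}, for every $s\ge\sigma$ all nodes finish in $\run(r,s)$,
with $|q-q^*|_\infty\le s/3$.

Call the scale $b\in\PP$ \emph{good} if $|c_i(b)-q_i^*|\le b/3$ for all $i$. If
$s\ge\sigma$ and the scale $2s$ is good, then every node that finishes with
amplitude $s$ accepts. Indeed, by Lemma~\ref{lem:decode}(b),
\begin{equation}\label{eq:good}
|q_i-c_i(2s)|\le s/3+2s/3=s .
\end{equation}

There is nothing to prove unless $M_r\ge2\sigma$ for some $r\ge r_1$. In any such
epoch, all nodes finish with amplitude $s=M_r$, by Lemma~\ref{lem:decode}(c).
Either some node rejects, and $M_{r+1}=2s$. Or all nodes accept, in which case
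$M_{r+1}=s/2$ and the scale $s$ becomes good. The amplitudes are bounded, so the
second case eventually occurs. By (\ref{eq:good}) it then occurs in each following
epoch, until we reach an epoch with $M_r=\sigma$ in which the scale $2\sigma$ is
good.

Finally, suppose that $M_r\le\sigma$ and that the scale $2\sigma$ is good. By
Lemma~\ref{lem:decode}(a), the amplitudes in Stage~2 are at most $\sigma$, so the
scale $2\sigma$ stays good. By (\ref{eq:good}), no node with amplitude $\sigma$
rejects. Hence $M_{r+1}\le\sigma$, and induction completes the proof. \qedp

\emph{Proof of Theorem~\ref{thm:acc}.} Fix $\sigma\in\PP$ with $\sigma>8\delta$.
We claim that there is a $2\sigma$-accurate vector $\xi$ such that
\begin{equation}\label{eq:final}
|x(t)-\xi|_\infty\le3\sigma\qquad\text{for all large }t .
\end{equation}
By Lemma~\ref{lem:descent}, there are two cases.

\emph{Case 1: $M_r\le\sigma$ for all $r$.} By Lemmas~\ref{lem:decode}(a)
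and~\ref{lem:records}, (\ref{eq:final}) holds with $\xi=x(0)$. In the absolute
model $\chi_0\le M_1\le\sigma$. In the relative model
$\xi_j-\xi_i\le M_1+\delta\le2\sigma$ for $j\in\N_i$. In view of
(\ref{eq:range}), $\xi$ is $2\sigma$-accurate in both models.

\emph{Case 2: there is a last epoch $r$ with $M_r\ge2\sigma$.} Let $J$ be the set
of nodes that enter Stage~2 of this epoch with amplitude $M_r$. It is nonempty by
Lemma~\ref{lem:decode}(a). Since $M_{r+1}\le\sigma$, every node of $J$ finishes
and accepts, and $M_r=2\sigma$. By Lemma~\ref{lem:decode}(b), the neighbors of a
node of $J$ belong to $J$. Strong connectivity gives $J=I$.

By Lemma~\ref{lem:decode}(b) again, all nodes finish in $\run(r,2\sigma)$, with
the outputs $q_i$ that they actually obtained. Theorem~\ref{thm:exact}(b) shows
that $\xi:=x(0)+q$ is $2\sigma$-accurate, however small $r$ may be. At the end of
the epoch $c_i(2\sigma)=q_i$. Applying Lemmas~\ref{lem:decode}(a)
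and~\ref{lem:records} to the later epochs gives (\ref{eq:final}).

In the absolute model, the claim gives $|x_i(t)-x_*|\le5\sigma$ for large $t$. In
the relative model, summing (\ref{eq:accurate}) along a shortest walk gives
$\xi_j-\xi_i\le2\sigma d(i,j)$ for all $i,j$. Thus $\osc(\xi)\le2\sigma D$, and
for large $t$
\[
|x_i(t)-x_*|\le(2D+3)\sigma\le5D\sigma .
\]
If $G$ is undirected, then $|\xi_j-\xi_i|\le2\sigma d(i,j)$. For $i\ne j$ and large
$t$ we obtain
\[
|x_i(t)-x_j(t)|\le(2d(i,j)+6)\sigma\le8d(i,j)\sigma .
\]
If moreover $F$ is the average, then $x_*$ is the average of $\xi$, so
$|x_i(t)-x_*|\le(2\rho_i+3)\sigma\le8\rho_i\sigma$.

If $\delta>0$, we choose $\sigma\le16\delta$. If $\delta=0$, we let $\sigma\to0$.
\qedp

\begin{remark}
Under noise the states need not converge, and we give no bound on the time after
which (\ref{eq:final}) holds. Without noise the convergence time is polynomial.
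Let $\delta=0$ and $M_1>0$, take $S\le2B$ as in the proof of
Theorem~\ref{thm:bounded}, and put $r_0:=\lceil\max\{n,\ell_{\max},S\}\rceil$.
Since $M_r\ge2^{1-r}M_1$, every epoch $r\ge r_0$ is an exact run in which all
nodes finish. Its output is within $M_r/12$ of $x_*\one-x(0)$, by
Lemma~\ref{lem:labels}(a) and the proof of Theorem~\ref{thm:exact}(b). As in
Lemma~\ref{lem:descent}, $M_r$ first doubles, which happens $O(r_0)$ times
because $S\le6DM_1$, and then halves in every epoch. Epoch $r$ lasts $O(r^4)$ time
units. The error therefore stays below $\varepsilon\in(0,1)$ after a time
$O((r_0+\log(1/\varepsilon))^5)$.
\end{remark}

\subsection{Functions that can be computed under noise}

The preceding results combine into the following characterization.

\begin{theorem}\label{thm:char}
Let $F$ be a nonexpansive consensus function on a class $\C$ of strongly connected
networks. In the absolute model the following are equivalent.
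\begin{enumerate}
\item[(a)] $F$ is computable by an ideal algorithm.
\item[(b)] Some protocol makes all states converge to $x_*$ when $\delta=0$, for
every $G\in\C$ and every initial state.
\item[(c)] Some protocol with ternary inputs and polls at least one time unit
apart satisfies (\ref{eq:absB}) and (\ref{eq:absA}) for every $G\in\C$, every
initial state and every bounded noise.
\end{enumerate}
The same equivalence holds in the relative model, with equivariance added to (a)
and with (\ref{eq:relB}) and (\ref{eq:relA}) in (c).
\end{theorem}

\emph{Proof.} Theorems~\ref{thm:bounded} and~\ref{thm:acc} show that (a) implies
(c), and (c) contains (b).

Assume (b). Take two networks of $\C$, labelled by their initial states, such that
a node of the first and a node of the second are alike. Order the finitely many
classes of alike nodes in their disjoint union, and let every node list its
neighbors in this order. Alike nodes have the same tag and initial state. By
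Lemma~\ref{lem:views}(a) they have the same number of neighbors in each class, so
their $k$th neighbors are alike for every $k$. By induction over the polling
instants, alike nodes follow the same noiseless trajectory. The two values of $F$
therefore agree, and $F$ is computable by Lemma~\ref{lem:views}(b).

In the relative model, adding a constant to all initial states changes no
measurement. It adds the same constant to the limit, so $F$ is equivariant. \qedp

\section{Node-to-node Error and Transient Amplification}\label{sec:lower}

The lower bounds in this section apply to every protocol in the sense of
Section~\ref{sec:frame}, with any memory and with inputs of any size.

\subsection{Node-to-node error}

By (\ref{eq:absA}), in the absolute model the asymptotic distance between any two
nodes is at most $160\delta$, on a long path as well as on a complete graph. The
next theorem shows that this needs both absolute data and the freedom to move at
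consensus. Its proof is the shifting argument familiar from clock synchronization
\cite{BW}.

\begin{theorem}\label{thm:lower}
Fix an undirected network, nodes $i,j$, a number $\bar\delta>0$ and a protocol,
which may be designed for these data.
\begin{enumerate}
\item[(a)] In the relative model, some initial state and some noise with
$\delta\le\bar\delta$ give $\limsup_t|x_i(t)-x_j(t)|\ge d(i,j)\bar\delta$. Some
such initial state and noise give $\limsup_t|x_i(t)-\mu|\ge\rho_i\bar\delta$,
where $\mu$ is the initial average.
\item[(b)] The first assertion of (a) also holds in the absolute model if, without
noise, the protocol leaves every initial state $c\one$ at rest.
\end{enumerate}
\end{theorem}

\emph{Proof.} Consider the two initial states $x^\pm_k(0)=\pm\bar\delta\,d(i,k)$,
with the constant noise $w_{kl}=x^\pm_k(0)-x^\pm_l(0)$. Its level is at most
$\bar\delta$, and each measurement equals a difference of displacements.

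(a) By induction over the polling instants, the displacements are the same in the
two executions. Hence the two values of $x_j(t)-x_i(t)$ differ by
$2d(i,j)\bar\delta$ at all times. Likewise, the two values of $x_i(t)-\mu$ differ
by $2\rho_i\bar\delta$. Each inequality therefore holds in one of the two
executions.

(b) As long as nobody moves, node $k$ sees what it would see in the noiseless
execution from $x^+_k(0)\one$. So nobody ever moves. \qedp

Taking $d(i,j)=D$ in (a), one of the two nodes has an asymptotic error of at least
$D\bar\delta/2$, whatever the target. Thus (\ref{eq:relA})--(\ref{eq:avg}) are
optimal up to constant factors on every undirected network.

The linear dependence on $\delta$ in (\ref{eq:absA}) is also necessary. Take two
nodes with equal tags. Suppose that for every $a$, without noise, the states
converge from $(a,a)$ to $a$ and satisfy $|x_i(t)|\le K|a|$. By symmetry the
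measurements then vanish. Now start from $(a,-a)$ and choose the noise that makes
both measurements vanish. The nodes converge to $a$ and $-a$, while
$\delta\le2K|a|$. Their limiting distance is at least $\delta/K$.

\subsection{Transient amplification}

On a cycle, the Laplacian flow never increases the largest difference between
neighbors. No averaging protocol with a finite noise gain can share this property
on all cycles, even up to a constant factor.

\begin{theorem}\label{thm:amp}
In either model, consider a protocol that converges to the initial average without
noise on all undirected cycles with zero tags. Suppose that for some $K>0$, on the
triangle with $x(0)=0$, it keeps $|x_i(t)|\le K\delta$ for every bounded noise.
Let $n\ge4$ be even and $\theta>0$. On the cycle with $n$ nodes there is an initial
state in which neighbors differ by $\theta$ and from which, without noise,
\[
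\sup_{t\ge0}\ \max_{i\in I,\,j\in\N_i}|x_j(t)-x_i(t)|\ge\frac{n\theta}{4K}.
\]
\end{theorem}

\emph{Proof.} Let $x_k(0)=\theta\,d(1,k)$. Node $1$ starts at $0$ and converges to
the average $n\theta/4$. Let $\beta$ be the supremum of the moduli of its two
measurement signals, which we may assume to be finite. Start the triangle at $0$,
and use these two signals as the noise on the first and the second link of every
node. By induction over the polling instants, all three nodes move exactly like
node $1$ of the long cycle: their true differences stay zero, so they measure only
the noise. Hence $n\theta/4\le K\beta$. \qedp

For these initial states $\chi_0=\Delta=n\theta/2$. By (\ref{eq:absB}) and
(\ref{eq:relB}), our protocols amplify the differences by a factor $O(n)$, which is
the least possible order.

\section{Conclusions}\label{sec:concl}

On fixed strongly connected graphs with a common clock, anonymous nodes that see
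only noisy samples of each other's states can compute the same nonexpansive
consensus functions as nodes with ideal links. They need no bound on the noise or
on the network. The asymptotic error is a constant multiple of the noise level when
each node knows its own state. With relative measurements, exactly the equivariant
functions among these remain computable, and the error grows by a factor of the
diameter, which is unavoidable on undirected graphs.

The proofs use exact knowledge of the inputs, equal clock rates and a fixed graph.
We do not know how far these assumptions can be weakened, or whether the same
bounds can be obtained with exponential convergence and modest local computation.

\appendix
\section*{Communication Delays and Clock Offsets}

It is observed in \cite{STD} that, with ternary inputs, a delay acts as additional
noise. The same observation covers imperfect synchronization. Suppose that node $i$
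rests until a time $\tau_i$ and then starts the scheme, with
$|\tau_i-\tau_j|\le\tau$ for $j\in\N_i$. Suppose also that a poll at time $t$
returns
\[
x_j(t-h_{ij}(t))-x_i(t)+w_{ij}(t),\qquad 0\le h_{ij}(t)\le h .
\]
Neither $\tau$ nor $h$ is known to the nodes.

Put $\tilde x_i(t):=x_i(t+\tau_i)$. At its local time $t$, node $i$ receives
$\tilde x_j(t)-\tilde x_i(t)$ plus the error
\[
w_{ij}(t+\tau_i)+x_j\big(t+\tau_i-h_{ij}(t+\tau_i)\big)-x_j(t+\tau_j).
\]
Since $|u_j|\le1$, this error has modulus at most $\delta+\tau+h$. Thus $\tilde x$
is an execution of (\ref{eq:plant}) with the same initial state and a noise level
of at most $\delta+\tau+h$. Theorems~\ref{thm:bounded} and~\ref{thm:acc} apply to
$\tilde x$. The bounds (\ref{eq:absB})--(\ref{eq:relA}) and (\ref{eq:avg}) concern
one node at a time, so they hold for $x$ with $\delta+\tau+h$ in place of $\delta$.

\end{document}
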